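# A short proof of the validity criterion for group kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A group kernel for a categorical input is a block covariance matrix whose off-diagonal blocks are constant. Under an assumption called generalized compound symmetry, Roustant et al. (2018) showed that such a matrix is positive semidefinite exactly when its matrix of block averages is. It is positive definite exactly when that matrix and all the diagonal blocks are. We prove both statements from a single inequality between two quadratic forms. The proof needs no lemma, rank computation, matrix square root or change of basis. We also recover the hierarchical Gaussian representation of these kernels, and show that the same argument handles arbitrary within-group covariances.

## 1 Introduction

This note is motivated by Gaussian process models in which a categorical input has many levels. A kernel for such an input is a positive semidefinite matrix $\mathbf T$ indexed by the levels. To limit the number of parameters, one can gather the levels into groups and let the covariance across two groups depend on the groups alone (Qian et al., 2008). One must then decide which parameter values give a valid kernel.

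Roustant and Deville (2017) and Roustant et al. (2018) reduced this question to the small matrix $\widetilde{\mathbf T}$ of block averages. The second paper also represents the valid matrices by a model with group and level effects. In both papers, most of the proof of the criterion goes into one implication: if $\widetilde{\mathbf T}$ and the diagonal blocks are positive definite, then so is $\mathbf T$. The matrix is split into two positive semidefinite terms, and the null space of each is determined, with the help of a rank argument and an auxiliary lemma.

We show that this work can be avoided. Given a non-zero vector, consider the sums of its coordinates over each group. If one sum is non-zero, the quadratic form of $\mathbf T$ is positive because it dominates that of $\widetilde{\mathbf T}$. If all sums vanish, the off-diagonal blocks contribute nothing, and the diagonal blocks give positivity.

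Section 2 fixes the notations. Section 3 states the results and compares the argument with earlier ones. Section 4 gives two examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Background and notations

### 2.1 Block matrices

Consider $L$ levels, split into $G$ consecutive groups of sizes $n_1,\dots,n_G\ge 1$. We write $\mathbf 1$ and $\mathbf J$ for vectors and matrices of ones, with sizes given by the context. A bar denotes the average of the entries of a vector or matrix. We abbreviate positive semidefinite as p.s.d. and positive definite as p.d.

Throughout, $\mathbf T$ is a real symmetric matrix of the form

$$
\mathbf T=\begin{pmatrix}
\mathbf W_1 & c_{1,2}\mathbf J&\cdots& c_{1,G}\mathbf J\\
c_{2,1}\mathbf J&\mathbf W_2&\cdots&c_{2,G}\mathbf J\\
\vdots&\vdots&\ddots&\vdots\\
c_{G,1}\mathbf J&c_{G,2}\mathbf J&\cdots&\mathbf W_G
\end{pmatrix},\tag{1}
$$

where $\mathbf W_g$ has size $n_g$. Its matrix of block averages $\widetilde{\mathbf T}$ is $G\times G$, with off-diagonal entries $c_{g,h}$ and diagonal entries

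$$\overline{W_g}=n_g^{-2}\,\mathbf 1^\top\mathbf W_g\mathbf 1 .$$

Following Roustant et al. (2018), $\mathbf T$ has *generalized compound symmetry* (GCS) if every $\mathbf W_g-\overline{W_g}\mathbf J$ is p.s.d. Since $\mathbf J=\mathbf 1\mathbf 1^\top$, this definition reads

$$
\mathbf b^\top\mathbf W_g\mathbf b\;\ge\;\overline{W_g}\,(\mathbf 1^\top\mathbf b)^2
\qquad\text{for all } g \text{ and all }\mathbf b\in\mathbb R^{n_g}.\tag{2}
$$

### 2.2 Gaussian conditioning

Gaussian vectors may be degenerate. If $(\mathbf z,\mathbf y)$ is Gaussian with mean zero, the law of $\mathbf z$ given $\mathbf y=0$ is, as usual, that of the residual $\mathbf z-\mathbb E(\mathbf z\mid\mathbf y)$. When $\mathbf y=0$ almost surely, this is the law of $\mathbf z$. Conditioning is needed only for Corollary 1.

## 3 Validity of block covariance matrices

### 3.1 The block average criterion

The main result is Theorem 2 of Roustant et al. (2018), stated here in full.

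**Theorem 1.** *Assume that $\mathbf T$ is GCS.*

*(i) $\mathbf T$ is p.s.d. if and only if $\widetilde{\mathbf T}$ is p.s.d.*

*(ii) $\mathbf T$ is p.d. if and only if $\widetilde{\mathbf T},\mathbf W_1,\dots,\mathbf W_G$ are all p.d.*

*Moreover, if $\mathbf X$ is the $L\times G$ matrix whose column $g$ is the indicator of group $g$, then*

$$
\mathbf T=\mathbf X\widetilde{\mathbf T}\mathbf X^\top+\operatorname{diag}\big(\mathbf W_1-\overline{W_1}\mathbf J,\dots,\mathbf W_G-\overline{W_G}\mathbf J\big).\tag{3}
$$

**Remark 1.** Identity (3) belongs to the original statement, but our proof of (i) and (ii) does not call on it. Groups of size one need no separate treatment.

### 3.2 The hierarchical Gaussian representation

Let $\boldsymbol\mu\in\mathbb R^G$ and $\boldsymbol\lambda_g\in\mathbb R^{n_g}$, $g=1,\dots,G$, be independent Gaussian vectors with mean zero. For a level $u$ of group $g$, set

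$$\eta_{g/u}=\mu_g+\lambda_{g/u}.\tag{4}$$

Write $\mathbf B^\star=\operatorname{cov}(\boldsymbol\mu)$ and $\mathbf C_g=\operatorname{cov}(\boldsymbol\lambda_g\mid\overline{\lambda_g}=0)$. The *constrained covariance* of the model is the covariance matrix of $\boldsymbol\eta$ given $\overline{\lambda_1}=\dots=\overline{\lambda_G}=0$. The next statement is Theorem 1 of Roustant et al. (2018).

**Corollary 1.** *Each $\mathbf C_g$ is p.s.d. with $\overline{C_g}=0$, and the constrained covariance of (4) is the GCS matrix with*

$$
\mathbf W_g=B^\star_{g,g}\mathbf J+\mathbf C_g,\qquad c_{g,h}=B^\star_{g,h}\quad(g\ne h).\tag{5}
$$

*Conversely, every p.s.d. GCS matrix $\mathbf T$ is the constrained covariance of a model (4), and any such model satisfies*

$$
\mathbf B^\star=\widetilde{\mathbf T},\qquad \mathbf C_g=\mathbf W_g-\overline{W_g}\mathbf J.\tag{6}
$$

### 3.3 Arbitrary within-group covariances

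The proof of Theorem 1 uses only two facts about the number $\overline{W_g}$: it satisfies (2), and equality holds for some vector whose coordinates sum to one. Every p.s.d. block has a number with these properties, namely

$$m_g=\min\{\mathbf b^\top\mathbf W_g\mathbf b:\ \mathbf 1^\top\mathbf b=1\}.$$

Let $\widehat{\mathbf T}$ be the $G\times G$ matrix with diagonal entries $m_g$ and off-diagonal entries $c_{g,h}$.

**Proposition 1.** *Let $\mathbf T$ have the form (1) with p.s.d. diagonal blocks, without assuming GCS. Then statements (i) and (ii) of Theorem 1 hold with $\widehat{\mathbf T}$ in place of $\widetilde{\mathbf T}$.*

The diagonal blocks of a covariance matrix are always p.s.d., so this describes all valid kernels of the form (1).

### 3.4 Related works

The closest proofs are those of Roustant and Deville (2017, Theorem 1) and Roustant et al. (2018, Theorem 2), to which we refer in their arXiv versions. To prove sufficiency in (ii), both take a vector $\boldsymbol\beta$ with $\boldsymbol\beta^\top\mathbf T\boldsymbol\beta=0$ and argue as follows.

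1. The quadratic forms of both terms of (3) vanish at $\boldsymbol\beta$.
2. Each matrix $\mathbf W_g-\overline{W_g}\mathbf J$ has rank $n_g-1$.
3. By a lemma, its quadratic form then vanishes only on constant vectors. The lemma rests on a parameterization through a basis of $\mathbf 1^\perp$ in the first paper, and on a symmetric square root in the second.
4. The first term of (3) forces the group sums of $\boldsymbol\beta$ to vanish.
5. A vector that is constant and sums to zero on each group is zero.

The use of group sums is thus due to these authors. Our observation is that once the sums vanish, one can go back to (1), where only the p.d. blocks $\mathbf W_g$ remain. This removes steps 2, 3 and 5, together with the lemma. For (i), for necessity in (ii) and for Corollary 1, the ideas are theirs and we only shorten the presentation.

Belton et al. (2020, Section 6.2) revisit the criterion in terms of compression and inflation maps, also starting from the splitting into two p.s.d. terms.

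Another route is spectral. Huang and Yang (2010), Cadima et al. (2010) and Archakov and Hansen (2020) obtain the eigenstructure when the diagonal blocks are compound symmetric, which covers only part of Theorem 1. Mináč et al. (2022) allow normal blocks with constant row sums. To reach Theorem 1 that way, one must show that (2) forces constant row sums, decompose the space into invariant subspaces, and relate the quotient matrix to $\widetilde{\mathbf T}$.

Finally, minimizing a quadratic form under linear constraints, as in Section 3.3, is the classical variational approach to Schur complements (see Anderson, 1971). Proposition 1 is an elementary instance of it, and we claim no novelty for that principle.

## 4 Examples

### Example 1

Take groups of sizes 2 and 1, and for $\rho\le1$ let

$$
\mathbf T=\begin{pmatrix}1&\rho&c\\ \rho&1&c\\ c&c&1\end{pmatrix},\qquad
\widetilde{\mathbf T}=\begin{pmatrix}(1+\rho)/2&c\\ c&1\end{pmatrix}.
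$$

For the first group, (2) reads $(1-\rho)(b_1-b_2)^2/2\ge0$, so $\mathbf T$ is GCS. By Theorem 1, it is p.s.d. exactly when $2c^2\le1+\rho$, and p.d. exactly when $2c^2<1+\rho$ and $\rho<1$.

For $\rho=1$ and $c=0$, the matrix $\widetilde{\mathbf T}$ is the identity, yet $\mathbf T$ annihilates $(1,-1,0)^\top$. This vector has zero group sums, which is the one case where the proof needs the diagonal blocks to be p.d.

### Example 2

Now replace the first block by $\mathbf W_1=\operatorname{diag}(1,4)$. Then $\overline{W_1}=5/4$, whereas $m_1=4/5$, attained at $\mathbf b=(4/5,1/5)^\top$. Hence (2) fails. By Proposition 1, $\mathbf T$ is p.d. exactly when $c^2<4/5$, in agreement with $\det\mathbf T=4-5c^2$. Block averaging would wrongly accept $c=1$.

## 5 Conclusion

Constant off-diagonal blocks act on a vector only through its group sums. Together with the definition of GCS, this gives one inequality, from which both forms of the validity criterion follow. The same inequality covers arbitrary within-group covariances, once each diagonal block average is replaced by the smallest variance of a weighted group mean.

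## Appendix

**Proof of Theorem 1.** Split $\boldsymbol\beta\in\mathbb R^L$ into subvectors $\boldsymbol\beta_g\in\mathbb R^{n_g}$, and let $\mathbf s\in\mathbb R^G$ be the vector of sums $s_g=\mathbf 1^\top\boldsymbol\beta_g$. By (1) and (2),

$$
\boldsymbol\beta^\top\mathbf T\boldsymbol\beta
=\sum_g\boldsymbol\beta_g^\top\mathbf W_g\boldsymbol\beta_g+\sum_{g\ne h}c_{g,h}s_gs_h
\;\ge\;\sum_g\overline{W_g}\,s_g^2+\sum_{g\ne h}c_{g,h}s_gs_h
=\mathbf s^\top\widetilde{\mathbf T}\mathbf s.\tag{7}
$$

*Necessity.* Given $\mathbf s\neq0$, the choice $\boldsymbol\beta_g=(s_g/n_g)\mathbf 1$ gives a non-zero vector with group sums $\mathbf s$, for which (7) is an equality. So $\widetilde{\mathbf T}$ is p.s.d. (resp. p.d.) when $\mathbf T$ is. The diagonal blocks of a p.d. matrix are p.d.

*Sufficiency.* For (i), it is immediate from (7). For (ii), let $\boldsymbol\beta\ne0$. If $\mathbf s\ne0$, then $\boldsymbol\beta^\top\mathbf T\boldsymbol\beta\ge\mathbf s^\top\widetilde{\mathbf T}\mathbf s>0$. If $\mathbf s=0$, the first equality in (7) gives $\boldsymbol\beta^\top\mathbf T\boldsymbol\beta=\sum_g\boldsymbol\beta_g^\top\mathbf W_g\boldsymbol\beta_g>0$.

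Finally, (3) holds because block $(g,h)$ of $\mathbf X\widetilde{\mathbf T}\mathbf X^\top$ is $\widetilde T_{g,h}\mathbf J$. ∎

**Proof of Corollary 1.** Each constraint involves a single $\boldsymbol\lambda_g$. After conditioning, the vectors $\boldsymbol\mu,\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_G$ therefore remain independent, with covariance matrices $\mathbf B^\star,\mathbf C_1,\dots,\mathbf C_G$. This gives (5). The covariance matrix $\mathbf C_g$ is p.s.d., and $\overline{C_g}=\operatorname{var}(\overline{\lambda_g}\mid\overline{\lambda_g}=0)=0$. Averaging (5) then gives $\overline{W_g}=B^\star_{g,g}$, which proves (6) and the GCS property.

Conversely, let $\mathbf T$ be p.s.d. and GCS. The matrix $\widetilde{\mathbf T}$ is p.s.d. by Theorem 1, so we can take independent vectors

$$\boldsymbol\mu\sim\mathcal N(0,\widetilde{\mathbf T}),\qquad \boldsymbol\lambda_g\sim\mathcal N(0,\mathbf W_g-\overline{W_g}\mathbf J).$$

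Since $\operatorname{var}(\overline{\lambda_g})=\overline{W_g}-\overline{W_g}=0$, the constraints hold almost surely and conditioning changes nothing. By (5), the constrained covariance is $\mathbf T$. ∎

**Proof of Proposition 1.** Write $\mathbf W_g=\mathbf R^\top\mathbf R$. The affine space $\{\mathbf R\mathbf b:\mathbf 1^\top\mathbf b=1\}$ has a point closest to the origin, so the minimum $m_g$ is attained at some vector $\mathbf a_g$.

For every $\mathbf b$, we have $\mathbf b^\top\mathbf W_g\mathbf b\ge m_g(\mathbf 1^\top\mathbf b)^2$. This follows by rescaling if $\mathbf 1^\top\mathbf b\ne0$, and from $\mathbf W_g$ being p.s.d. otherwise. Hence (7) holds with $m_g$ and $\widehat{\mathbf T}$ in place of $\overline{W_g}$ and $\widetilde{\mathbf T}$, with equality for $\boldsymbol\beta_g=s_g\mathbf a_g$. With this choice, the necessity and sufficiency arguments of Theorem 1 apply unchanged. ∎
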